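\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\median}{median}

\title{A Simple Proof of Streaming Low Rank Approximation\\ for Transformed Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $n\times n$ matrix $A$ that arrives as a stream of $\pm1$ updates and is too large to keep. Liang, Song, Wang, Yang and Yang (AISTATS 2020) find a rank-$k$ approximation of the entrywise transform $M=\log(|A|+1)$ in space $\wt O(n)\cdot k^3/\epsilon^2$, with squared error at most $10$ times the optimum plus $O(\epsilon^2/(k^3\log^5k))\|M\|_{1,2}^2$. How much machinery does this theorem need?

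We show that one use of the Cauchy--Schwarz inequality removes the difficulty caused by the logarithm. Either $A$ is sparse enough to be recovered exactly in the allotted space, or the additive term is at least $\|M\|_F^2$ and every rank-$k$ projection meets the bound. This proves the theorem with its stated error, space, time and success probability, and in a single pass.
\end{abstract}

\section{Introduction}\label{sec:intro}

Matrices of counts are often transformed before they are factorized. In word embedding, for example, one counts how often each pair of words occurs together, takes logarithms, and then looks for a low rank approximation \cite{lg14}. The counts accumulate one update at a time, and there may be too many to store. Linear sketches handle such updates well, but they do not commute with the logarithm.

Liang, Song, Wang, Yang and Yang \cite{lsw20} studied this problem for $M=\log(|A|+1)$, where $A$ is built from $m$ updates of size $\pm1$. Their main theorem \cite[Theorem 5.1]{lsw20} gives an algorithm with space $\wt O(n)\cdot k^3/\epsilon^2$ and time $\wt O(n)\cdot k^3\cdot\mathrm{poly}(1/\epsilon)$ whose output $L\in\R^{n\times k}$ satisfies, with probability at least $9/10$,
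\begin{align}\label{eq:goal}
\|LL^\top M-M\|_F^2\le 10\,\|M-[M]_k\|_F^2+O\Big(\frac{\epsilon^2}{k^3\log^5k}\Big)\|M\|_{1,2}^2 .
\end{align}
Here $\|M\|_{1,2}^2$ is the sum of the squared $\ell_1$ norms of the columns. Their proof constructs a sketch for products with $M$ and then follows its error through leverage score sampling, adaptive sampling and a final projection.

We give a proof that uses none of these steps. Our contributions are as follows.
\begin{itemize}
\item We observe that $\nnz(A)\cdot\|M\|_F^2\le n\log(m+1)\cdot\|M\|_{1,2}^2$. Hence \eqref{eq:goal} constrains the output only when the nonzero entries of $A$ fit in memory. In that case we recover $A$ exactly and take logarithms afterwards. No quantity involving $M$ is estimated during the stream, so there is no estimation error to follow.
\item We prove from scratch the two standard routines that remain: exact sparse recovery, and fast approximation of a matrix held in memory. Beyond elementary probability, universal hashing and the SVD, we quote only the classical bound on the least singular value of a Gaussian matrix.
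\end{itemize}
We prove the theorem with a different algorithm, and make no claim about the particular procedure of \cite{lsw20} or their matrix product sketch.

\paragraph{Road Map.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:sketch} describes the recovery sketch, and Section~\ref{sec:lowrank} gives the algorithm and the theorem. Appendices~\ref{app:prelim}--\ref{app:lowrank} contain the complete proof. Appendix~\ref{app:general}, which that proof does not use, extends the result to real updates and other transformations.

\section{Related Work}\label{sec:related}

The closest work after \cite{lsw20}, and the only other streaming proof of such a bound that we know, is by Jiang, Li, Sun, Wang and Woodruff \cite{jls21}. They gave the first one-pass algorithm, with error $\|M-[M]_k\|_F^2+\eta\|M\|_F^2$ in space $n\cdot\mathrm{poly}(\eta^{-1}k\log n)$. This form of error is stronger than \eqref{eq:goal}, and we do not reprove it. Their argument combines a heavy hitter structure for columns, a level set sampler, a separate estimator of $\|M\|_F^2$, and a version of length-squared sampling \cite{fkv04} that tolerates noisy columns. It draws on the order of $k/\eta$ columns, so at the accuracy of \eqref{eq:goal} it does not directly give the $k^3$ space bound. Woodruff and Zhong \cite{wz16} had earlier used length-squared sampling for a distributed version of the problem.

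Our streaming routine is standard. Reading an isolated index from a sum and an index-weighted sum is the idea behind Ganguly's $K$-set structure \cite{gan07}; see also invertible Bloom lookup tables \cite{gm11}. Taking a median over hash tables comes from \cite{ccf02}. Liang et al.\ use $K$-sets on subsampled vectors inside their product sketch. We apply sparse recovery once, to the whole matrix.

Our linear algebra routine is standard too. Clarkson and Woodruff \cite{cw13} showed how to compute a low rank approximation in input sparsity time, with a better guarantee than we need. We use the second moment analysis of CountSketch from \cite{mm13,nn13}. We then split the matrix into a head and a tail, as in Boutsidis, Zouzias and Drineas \cite{bzd10} and in work on projection-cost-preserving sketches \cite{cem15,mm20}. What is new here, as far as we know, is that these two routines already imply \eqref{eq:goal}.

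\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.}
Write $[n]=\{1,\dots,n\}$. For a matrix $X$, let $\nnz(X)$ be its number of nonzero entries and $[X]_k$ its SVD truncated to rank $k$. By the Eckart--Young theorem, $[X]_k$ is a closest matrix of rank at most $k$ in Frobenius norm. Put
\[
\|X\|_1=\sum_{i,j}|X_{i,j}|,\qquad \|X\|_{1,2}^2=\sum_j\Big(\sum_i|X_{i,j}|\Big)^2 .
\]
Logarithms are in base $2$; another base only rescales $M$. In \eqref{eq:goal} we read $\log k$ as $1$ when $k=1$. The notation $\wt O$ hides powers of $\log n$.

\medskip\noindent\textbf{Problem Definition.}
The model is that of \cite{lsw20}. An $n\times n$ matrix $A$ starts at zero and receives at most $m=\mathrm{poly}(n)$ updates. An update $(i,j,\Delta)$ adds $\Delta\in\{-1,1\}$ to $A_{i,j}$. When the stream ends, we set $M_{i,j}=\log(|A_{i,j}|+1)$.

\begin{problem}[low-rank approximation]
Given $1\le k\le n$, $\epsilon\in(0,1)$ and the stream, output $L\in\R^{n\times k}$ with orthonormal columns that satisfies \eqref{eq:goal}.
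\end{problem}

Space is counted in words. Arithmetic, logarithms and random draws have unit cost, and the thin SVD of an $n\times d$ matrix takes $O(nd^2)$ time and $O(nd)$ space. As in \cite[Appendix C.6]{lsw20}, the time bound refers to the query time, which excludes reading the stream. We spend $\wt O(1)$ time on each update.

\section{Sketch for Sparse Recovery}\label{sec:sketch}

We regard $A$ as a vector $x$ with $N=n^2$ coordinates. Algorithm~\ref{alg:recover} hashes the coordinates into $4K$ buckets and keeps two sums for each bucket. If $e$ is the only nonzero coordinate in its bucket, these sums are $x_e$ and $e\,x_e$, which reveal both $e$ and $x_e$. The hash functions come from a universal family \cite{cw79}: two distinct coordinates collide with probability at most $1/(4K)$, and a function is stored and evaluated at cost $\wt O(1)$.

\begin{algorithm}[ht]
\caption{Data structure \textsc{Recover}}\label{alg:recover}
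\begin{algorithmic}[1]
\Procedure{Initialize}{$N,K$}
\State $T\gets$ the least odd integer that is at least $8\ln(50N)$
\State Draw independent universal hash functions $h_1,\dots,h_T:[N]\to[4K]$
\State $a_{r,b}\gets0$ and $c_{r,b}\gets0$ for all $r\in[T]$, $b\in[4K]$
\EndProcedure
\Procedure{Update}{$e,\Delta$}
\State For each $r\in[T]$, add $\Delta$ to $a_{r,h_r(e)}$ and add $e\Delta$ to $c_{r,h_r(e)}$
\EndProcedure
\Procedure{Query}{}
\State $C\gets\{c_{r,b}/a_{r,b}: a_{r,b}\ne0\}\cap[N]$
\State \Return the list of values $\wh x_e=\median_{r}\,a_{r,h_r(e)}$, $e\in C$ \Comment{$\wh x_e=0$ for $e\notin C$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

The following guarantee is proved in Appendix~\ref{app:recover}.

\begin{lemma}[sparse recovery]\label{lem:recover}
On every stream, \textsc{Recover} uses $\wt O(K)$ space, $\wt O(1)$ time per update and $\wt O(K)$ query time, and lists $\wt O(K)$ entries. If the final vector $x$ has at most $K$ nonzero coordinates, then $\wh x=x$ with probability at least $0.98$.
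\end{lemma}

\section{Application to Low Rank Approximation}\label{sec:lowrank}

Algorithm~\ref{alg:main} acts as though $A$ had at most $K$ nonzero entries. It recovers them (Step 1), takes their logarithms (Step 2), and approximates the resulting matrix (Step 3). The random matrices $H$ and $G$ serve only to make the last step cheap.

\begin{algorithm}[ht]
\caption{Rank-$k$ approximation by sparse recovery}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{SparseLowRank}{$A,k,\eta$}
\State $K\gets\min\{n^2,\lceil n\log(m+1)/\eta\rceil\}$
\State $\wh A\gets$ the output of \textsc{Recover} on the stream, with parameters $n^2,K$ \Comment{Step 1}
\State $X\gets\log(|\wh A|+1)$, stored as a list of entries \Comment{Step 2}
\State Draw a CountSketch matrix $H$ and a Gaussian matrix $G$ \Comment{Definition~\ref{def:sketch}}
\State \Return the top $k$ left singular vectors $L$ of $(XH)G$ \Comment{Step 3}
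\EndProcedure
\end{algorithmic}
\end{algorithm}

If $A$ is that sparse, then $X=M$ unless recovery fails, and we get a purely multiplicative error. If it is not, $X$ may be unrelated to $M$. But every nonzero entry of $M$ lies between $1$ and $\log(m+1)$, and having more than $K$ such entries forces $\|M\|_F^2\le\eta\|M\|_{1,2}^2$. Any $L$ with orthonormal columns is then good enough. The algorithm does not need to know which case occurred. Appendix~\ref{app:lowrank} gives the details.

\begin{theorem}[low-rank approximation; Theorem 5.1 of \cite{lsw20}]\label{thm:main}
Let $\epsilon\in(0,1)$ and $1\le k\le n$. With $\eta=\epsilon^2/(k^3\log^5k)$, Algorithm~\ref{alg:main} makes one pass and uses $\wt O(n)\cdot k^3/\epsilon^2$ space and query time. Its output $L\in\R^{n\times k}$ has orthonormal columns and, with probability at least $9/10$,
\[
\|LL^\top M-M\|_F^2\le10\,\|M-[M]_k\|_F^2+\frac{\epsilon^2}{k^3\log^5k}\,\|M\|_{1,2}^2 .
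\]
\end{theorem}

\begin{remark}\label{rem:general}
For every $\eta\in(0,1)$, the proof gives error at most
$\max\{9\|M-[M]_k\|_F^2,\ \eta\|M\|_{1,2}^2\}$
in space $\wt O(n/\eta+nk)$ and query time $\wt O(n/\eta+nk^3)$. It applies to $\log^c(|A|+1)$ for any constant $c>0$ once $\log(m+1)$ is replaced by $\log^c(m+1)$.
\end{remark}

\section{Conclusions}

For the logarithm of an integer matrix, the guarantee \eqref{eq:goal} is a statement about sparse inputs, and exact recovery is enough to prove it. On denser inputs it places no restriction on $L$. A useful guarantee there needs a smaller additive term, such as the Frobenius term of \cite{jls21}.

\appendix

\section{Preliminaries on CountSketch and Gaussian Matrices}\label{app:prelim}

\begin{definition}\label{def:sketch}
Let $t=10^4k^2$ and $d=10^4k$. Row $i$ of $H\in\R^{n\times t}$ has a uniform sign $\sigma_i$ in a uniform column $h(i)$, and zeros elsewhere. The entries of $G\in\R^{t\times d}$ are $\mathcal N(0,1/d)$. All these choices are independent. Put $S=HG$.
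\end{definition}

\begin{fact}[Corollary 5.35 in \cite{ver12}]\label{fact:gauss}
For $k\le d$ and $u\ge0$, the least singular value of a $k\times d$ matrix of independent standard Gaussians is at least $\sqrt d-\sqrt k-u$ with probability at least $1-2\exp(-u^2/2)$.
\end{fact}

\begin{lemma}\label{lem:embed}
Fix $R\in\R^{n\times n}$ and a $k$-dimensional space $U\subseteq\R^n$ of row vectors. With probability at least $0.96$,
\[
\text{(a)}\ \ \|xS\|_2^2\ge\tfrac23\|x\|_2^2\ \text{ for all }x\in U,
\qquad
\text{(b)}\ \ \|RS\|_F^2\le\tfrac43\|R\|_F^2 .
\]
\end{lemma}

\begin{proof}
For unit row vectors $x,y$,
\[
\langle xH,yH\rangle-\langle x,y\rangle=\sum_{i<j}\sigma_i\sigma_j\,\mathbf 1[h(i)=h(j)]\,(x_iy_j+x_jy_i).
\]
The summands have mean zero and are uncorrelated, so
\begin{align}\label{eq:moment}
\E\big(\langle xH,yH\rangle-\langle x,y\rangle\big)^2=\frac1t\sum_{i<j}(x_iy_j+x_jy_i)^2\le\frac2t .
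\end{align}

(a) Let the rows of $V$ be an orthonormal basis of $U$. By \eqref{eq:moment}, $\E\|VHH^\top V^\top-I\|_F^2\le2k^2/t$. By Markov's inequality, this norm exceeds $1/7$ with probability at most $98k^2/t<0.01$. When it does not, $\|xH\|_2^2\ge\frac67\|x\|_2^2$ on $U$. Fix such an $H$, and let the rows of $W$ be an orthonormal basis of $UH$. Then $\sqrt d\,WG$ is a $k\times d$ standard Gaussian matrix. By Fact~\ref{fact:gauss} with $u=4$, we have $\|yG\|_2\ge0.95\|y\|_2$ on $UH$, except with probability below $0.01$. Finally, $\frac67\cdot0.95^2>\frac23$.

(b) Let $Z$ be $H$ or $G$, and let $p$ be its number of columns. For a fixed row $x$, the variable $\|xZ\|_2^2$ has mean $\|x\|_2^2$ and standard deviation at most $\sqrt{2/p}\,\|x\|_2^2$. This follows from \eqref{eq:moment} for $H$ and from the variance of $\chi^2_d$ for $G$. Standard deviations are subadditive, so for a fixed matrix $Y$ the same holds with $\|YZ\|_F^2$ and $\|Y\|_F^2$. By Chebyshev's inequality,
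\[
\Pr\big[\|YZ\|_F^2>\tfrac87\|Y\|_F^2\big]\le98/p<0.01 .
\]
Apply this to $(Y,Z)=(R,H)$ and then, given $H$, to $(RH,G)$. Since $(8/7)^2<4/3$, we get (b).

We excluded four events, each of probability below $0.01$.
\end{proof}

\section{Proof of the Sparse Recovery Guarantee}\label{app:recover}

\begin{proof}[Proof of Lemma~\ref{lem:recover}]
There are $8KT$ counters, and an update changes $2T$ of them. The query computes at most $4KT$ medians of $T$ numbers. As $T=O(\log n)$, the resource bounds hold on every stream.

Suppose $x$ has at most $K$ nonzero coordinates. Call $r$ \emph{good for} $e\in[N]$ if no nonzero coordinate other than $e$ lies in bucket $h_r(e)$. By a union bound this has probability at least $3/4$, independently for each $r$. By Hoeffding's inequality and a union bound over $e$, with probability at least $1-N\exp(-T/8)\ge0.98$, every $e$ has a majority of good $r$.

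If $r$ is good for $e$, then $a_{r,h_r(e)}=x_e$ and $c_{r,h_r(e)}=e\,x_e$. So every nonzero coordinate belongs to $C$, and the median equals $x_e$ for every $e\in C$. Thus $\wh x=x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:lowrank}

\subsection{Dense Matrices}

\begin{lemma}\label{lem:dense}
If $\nnz(A)\ge n\log(m+1)/\eta$, then $\|M\|_F^2\le\eta\|M\|_{1,2}^2$.
\end{lemma}

\begin{proof}
Each nonzero entry of $A$ has absolute value in $[1,m]$, so each nonzero entry of $M$ lies in $[1,\log(m+1)]$. Hence $\|M\|_1\ge\nnz(A)$ and $\|M\|_1\ge\|M\|_F^2/\log(m+1)$. Therefore
\[
\|M\|_{1,2}^2\ \ge\ \frac{\|M\|_1^2}{n}\ \ge\ \frac{\nnz(A)}{n}\cdot\frac{\|M\|_F^2}{\log(m+1)}\ \ge\ \frac{\|M\|_F^2}{\eta},
\]
where the first step is Cauchy--Schwarz over the $n$ columns, the second multiplies the two bounds on $\|M\|_1$, and the third is the hypothesis.
\end{proof}

\subsection{Matrices Held in Memory}

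\begin{lemma}\label{lem:offline}
Let $X\in\R^{n\times n}$ be given as a list of $z$ entries. Step 3 of Algorithm~\ref{alg:main} takes $\wt O(z+nk^3)$ time and $O(z+nk)$ space, and always returns $k$ orthonormal columns. With probability at least $0.96$,
\[
\|LL^\top X-X\|_F^2\le9\,\|X-[X]_k\|_F^2 .
\]
\end{lemma}

\begin{proof}
Put $B=[X]_k$, $R=X-B$ and $Q=I-LL^\top$. Apply Lemma~\ref{lem:embed} to $R$ and a $k$-dimensional space $U$ that contains the rows of $B$. Since $LL^\top XS=[XS]_k$ and $BS$ has rank at most $k$, we have $\|QXS\|_F\le\|XS-BS\|_F=\|RS\|_F$. Thus
\begin{align}\label{eq:head}
\|QBS\|_F\le\|QXS\|_F+\|QRS\|_F\le2\|RS\|_F .
\end{align}
It follows that
\begin{align*}
\|QX\|_F^2&=\|QB\|_F^2+\|QR\|_F^2\\
&\le\tfrac32\|QBS\|_F^2+\|R\|_F^2\\
&\le6\|RS\|_F^2+\|R\|_F^2\\
&\le9\|R\|_F^2,
\end{align*}
where the first step uses $BR^\top=0$, the second applies (a) to the rows of $QB$, which lie in $U$, the third is \eqref{eq:head}, and the fourth is (b).

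For the cost, discard the zero columns of $H$ and never generate the matching rows of $G$. At most $\min\{n,t\}$ rows of $G$ remain. Sort the list by rows and form $(XH)G$ one row at a time. This takes $\wt O(z+ntd)$ time and $O(z+nd)$ space. The thin SVD takes $O(nd^2)$ time and supplies $\min\{n,d\}\ge k$ orthonormal left singular vectors, whatever the rank.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}: guarantee]
If $\nnz(A)>K$, then $K<n^2$, so $K\ge n\log(m+1)/\eta$. Since $LL^\top$ is an orthogonal projection, Lemma~\ref{lem:dense} gives
\[
\|LL^\top M-M\|_F^2\le\|M\|_F^2\le\eta\|M\|_{1,2}^2 .
\]
If $\nnz(A)\le K$, then $X=M$ with probability at least $0.98$ by Lemma~\ref{lem:recover}. The matrices $H$ and $G$ are independent of $X$. So by Lemma~\ref{lem:offline}, with probability at least $0.94$,
\[
\|LL^\top M-M\|_F^2\le9\,\|M-[M]_k\|_F^2 .\qedhere
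\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: time and space]
On every input, $X$ has $\wt O(K)=\wt O(n/\eta)$ listed entries. Lemmas~\ref{lem:recover} and~\ref{lem:offline} give space $\wt O(n/\eta+nk)$ and query time $\wt O(n/\eta+nk^3)$. For $\eta=\epsilon^2/(k^3\log^5k)$, both are $\wt O(n)\cdot k^3/\epsilon^2$ because $k\le n$.
\end{proof}

\section{Real Updates and Other Functions $f$}\label{app:general}

Lemma~\ref{lem:dense} uses the fact that the nonzero entries of $M$ have comparable sizes. This can be avoided by using approximate recovery in place of exact recovery. Let $f(a)=\varphi(a^2)$, where $\varphi:[0,\infty)\to[0,\infty)$ is concave and nondecreasing with $\varphi(0)=0$. Examples are $\log(|a|+1)$ and $|a|^\alpha$ for $0<\alpha\le2$. We now allow real updates, assuming that a counter fits in a word and that $f$ has unit cost.

\begin{theorem}\label{thm:general}
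For $M=f(A)$ and $\eta\in(0,1)$, there is a one-pass algorithm with the space and time bounds of Remark~\ref{rem:general} whose output satisfies, with probability at least $9/10$,
\[
\|LL^\top M-M\|_F^2\le10\,\|M-[M]_k\|_F^2+\eta\|M\|_{1,2}^2 .
\]
\end{theorem}

We combine CountSketch \cite{ccf02} with bit tests \cite{cm05} to get an $\ell_2/\ell_1$ bound, as in \cite{gstv07}, for the transformed vector. Heavy hitters under a transformation were studied in \cite{bcwy16,jls21}, and the latter uses inequalities like \eqref{eq:f} for the logarithm.

Put $g=\sqrt f$. By concavity, $\varphi(s)/s$ is nonincreasing for $s>0$, and hence so is $g(a)/a$ for $a>0$. Thus $\varphi$ and $g$ are subadditive on $[0,\infty)$. Also, $g(a)$ is a nondecreasing function of $|a|$. Together with Jensen's inequality, this gives, for real numbers $a,b,a_e$ and pairwise independent uniform signs $\sigma_e$,
\begin{align}\label{eq:f}
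|g(a+b)-g(a)|\le g(b),\qquad
\E f\Big(\sum_e\sigma_ea_e\Big)\le\varphi\Big(\sum_ea_e^2\Big)\le\sum_ef(a_e).
\end{align}

\begin{lemma}\label{lem:approx}
Let $u=f(x)$. A sketch with the resource bounds of Lemma~\ref{lem:recover} returns a vector $\wh u$ with at most $K$ nonzero coordinates such that $\|\wh u-u\|_2^2\le11\|u\|_1^2/K$ with probability at least $0.98$.
\end{lemma}

\begin{proof}
Encode the indices with $\ell=\lceil\log N\rceil$ bits. Use $T$ independent hash tables as before, now with $w=4(2\ell+1)K$ buckets. Table $r$ also has pairwise independent uniform signs $\sigma_r(e)$, independent of $h_r$. A bucket stores the total of $\sigma_r(e)x_e$ over its indices. For each bit position, it also stores the two partial sums over its indices with bit $0$ and with bit $1$.

Each bucket proposes one index, by choosing in each position the bit whose partial sum has larger absolute value. Ties are broken arbitrarily and invalid indices are dropped. Let $v_e$ be the median over $r$ of $f(\text{total of bucket }h_r(e))$. Keep the $K$ proposed indices with the largest $v_e$, or all of them if there are fewer. Set $\wh u_e=v_e$ on these indices and $\wh u_e=0$ elsewhere.

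Let $\tau=\|u\|_1/K$. We may assume $\tau>0$, since otherwise $x=0$ or $f\equiv0$. Fix $e$ and $r$. For any of the $2\ell+1$ counters in bucket $h_r(e)$, let $\nu$ be the contribution of the indices other than $e$. By \eqref{eq:f} and universality, $\E f(\nu)\le\|u\|_1/w$. By Markov's inequality and a union bound, with probability at least $3/4$ all these counters have $g(\nu)\le\sqrt\tau$. Call $r$ good for $e$ in that case. As in Appendix~\ref{app:recover}, with probability at least $0.98$ every $e$ has a majority of good $r$. Then \eqref{eq:f} gives
\begin{align}\label{eq:estimate}
|\sqrt{v_e}-\sqrt{u_e}|\le\sqrt\tau\qquad\text{for all }e .
\end{align}

Suppose $u_e>9\tau$. In a table that is good for $e$, the partial sums of its bucket have $g>2\sqrt\tau$ if they contain $e$, and $g\le\sqrt\tau$ if they do not. So $e$ is proposed. By \eqref{eq:estimate}, every $e'$ with $v_{e'}\ge v_e$ has $u_{e'}>\tau$, and there are fewer than $K$ such indices. So $e$ is kept.

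An index that is not kept therefore has $u_e^2\le9\tau u_e$. By \eqref{eq:estimate}, a kept index has
$(v_e-u_e)^2\le\tau(2\sqrt{u_e}+\sqrt\tau)^2\le8\tau u_e+2\tau^2$.
Summing gives $\|\wh u-u\|_2^2\le9\tau\|u\|_1+2K\tau^2=11\|u\|_1^2/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $K=\lceil1760\,n/\eta\rceil$. If $K\ge n^2$, store $A$ and put $X=M$. Otherwise let $X$ be the matrix that Lemma~\ref{lem:approx} returns on the stream. Run Step 3 on $X$, and put $D=\|X-M\|_F$. With probability at least $0.94$, the conclusions of Lemmas~\ref{lem:offline} and~\ref{lem:approx} both hold. Since $\|M\|_1^2\le n\|M\|_{1,2}^2$, we then have $160D^2\le\eta\|M\|_{1,2}^2$. Moreover,
\[
\|LL^\top M-M\|_F\le3\|X-[X]_k\|_F+D\le3\|X-[M]_k\|_F+D\le3\|M-[M]_k\|_F+4D .
\]
Squaring and using $(3a+4D)^2\le10a^2+160D^2$ gives the error bound. The costs follow from the same two lemmas.
\end{proof}

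\end{document}
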